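# Label Propagation Is Universal Exactly for Attractive Label Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Label propagation (LPA) is a linear rule, whereas the prior information available in weakly supervised learning can involve interactions of any order. We determine when this linearity costs more than a constant factor in supervision. Suppose the unknown labeling follows an *attractive* (log-supermodular) distribution, with no pairwise structure, symmetry or correlation decay assumed. We prove that there is a graph on which LPA with $C(\varepsilon)B$ random labels comes within $\varepsilon$ of every procedure that acquires $B$ bits about the labeling. This includes active and computationally unbounded procedures. The constant depends only on $\varepsilon$, and independent weak labelers can replace the labels. The condition is sharp: once any non-attractive factor is allowed, there are models on $N$ points that are learnable from $O(\log N)$ labels, yet LPA fails on every graph with $N/2$ labels. The main step is a regularity theorem for attractive distributions in which the number of parts is linear in $B$.

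## 1 Introduction

When labels are expensive, a learner must rely on what it knows in advance about the labeling. Semi-supervised learning encodes this knowledge as a similarity graph, and LPA (Zhu & Ghahramani, 2002) averages the observed labels over that graph. Weak supervision (Ratner et al., 2016) encodes it as noisy rules. Pukdee et al. (2023) combine the two by attaching the rules to the graph as extra nodes. They bound the resulting error and ask how prior information is best incorporated into LPA.

A more basic question comes first: is LPA, with the best possible graph, expressive enough to use the prior information? The optimal rule computes posterior marginals and can be highly nonlinear. It may also choose which labels to request. LPA only thresholds a weighted average of the labels it is given.

In this paper, we answer this question. We describe all prior information by a distribution over labelings, which we call the *label model*. We first show that LPA is *universal* for every attractive label model: on a suitable graph, a constant factor more supervision lets it match any procedure up to an additive $\varepsilon$. The class includes every model with a submodular energy, of any arity and with any hidden variables.

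Next, we show that attractiveness is the exact boundary. For a family of models built from a given set of factors, either all factors are attractive and LPA is universal, or LPA can need exponentially more labels than necessary.

Finally, we apply the results to multiple weak labelers and show that the graph can be learned from $O(\log N)$ sample labelings.

### 1.1 Related Work

**Label propagation.** The bounds of Belkin et al. (2004) and Pukdee et al. (2023) concern a given graph. On a given graph, LPA and other linear smoothers can be far from optimal (Herbster et al., 2008; Sadhanala et al., 2016). Cesa-Bianchi et al. (2013) replace the graph by a random spanning tree and obtain mistake bounds that are optimal up to logarithmic factors in terms of the resistance-weighted cut. Herbster et al. (2015) work with the zero-temperature Ising posterior. Balcan & Sharma (2021) and Du et al. (2025) learn the best member of a parametric family of graphs or propagation rules. Our benchmark is the best of all procedures.

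**Attractive models.** These distributions are classical in probability (Fortuin et al., 1971; Karlin & Rinott, 1980) and widely used in structured prediction (Djolonga & Krause, 2015). Approximate inference is #BIS-hard already for pairwise models (Goldberg & Jerrum, 2007). Liu & Yin (2026) give an $\exp(\widetilde O(N^{1/3}))$-time algorithm for positive log-supermodular weights. We study the form of the optimal predictor rather than the cost of computing it.

**Techniques.** Lemma 3 adapts the recursion of Razborov (1992) for submodular complexity measures so that it needs no complements. The sequential coupling and its entropy identity in Lemma 4 follow the transport proof of the four functions theorem by Gozlan et al. (2021). The covariance comparison in that lemma is due to Newman (1980). Lemma 2 is the usual chain-rule argument for random conditioning (Montanari, 2008). The reduction in Theorem 3 is an easy case of the classification of Bulatov et al. (2013).

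## 2 Preliminaries

Let $V$ be a set of $N$ points with an unknown labeling $y\in\{0,1\}^V$. Given edge weights $w_{uv}\ge0$, a labeled set $L$, and weak labelers $\lambda_i:V\to\{0,1,\emptyset\}$ with weights $\alpha_i\ge 0$, LPA solves

$$\min_{f\in\mathbb R^V}\ \sum_{u,v}w_{uv}(f_u-f_v)^2+\sum_i\sum_{v:\lambda_i(v)\ne\emptyset}\alpha_i\,(f_v-\lambda_i(v))^2\quad\text{s.t. } f_v=y_v\text{ for }v\in L. \tag{1}$$

We set $f=1/2$ on components that receive no supervision, and predict $\hat y_v=1[f_v>1/2]$.

The labeling is drawn from a label model $P$, which may depend on the features and on the votes of any fixed rules. The *error* of a predictor is $\frac1N\sum_v\Pr(\hat y_v\ne y_v)$.

## 3 Label Propagation with Attractive Label Models

### 3.1 Error Bound of LPA

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

**Definition 1.** (Attractive) A nonnegative function $P$ on a Boolean cube is attractive if, for all $y,y'$,
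$$P(y\vee y')\,P(y\wedge y')\ge P(y)\,P(y').$$

Equivalently, $-\ln P$ is submodular. One example is the Gibbs distribution of objective (1) over binary $f$. Others are models whose energy is a hypergraph cut or a matroid rank function, and the uniform distribution on the monotone labelings of a partial order.

**Definition 2.** (Best error with $B$ bits) $R^*(B)$ is the infimum of the error of $\hat y(\Theta)$ over all functions $\hat y$ and all random variables $\Theta$ with mutual information $I(y;\Theta)\le B$ bits.

This is the distortion-rate function of $P$. It is a lower bound on the error of any learner that asks $B$ adaptively chosen yes/no questions about $y$.

**Theorem 1.** *There is an absolute constant $c$ with the following property. For every attractive $P$, every $B\ge1$ and every $\varepsilon\in(0,1)$, there is a graph on $V$ on which LPA with any number $n\ge2^{c/\varepsilon^5}B$ of uniformly random labeled points has error at most $R^*(B)+\varepsilon$.*

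The graph is a disjoint union of cliques, fixed before any label is seen. The following quantity measures how good such a graph can be.

**Definition 3.** (Impurity) The impurity of a partition $V_1,\dots,V_K$ of $V$ is
$$\frac1N\,\mathbb E\sum_{i=1}^K\min\Big\{\sum_{v\in V_i}y_v,\ \sum_{v\in V_i}(1-y_v)\Big\}.$$
Let $\Pi(K)$ be the least impurity of a partition with at most $K$ blocks.

The block majorities take $K$ bits to describe, so $R^*(K)\le\Pi(K)$ for every $P$. Our main technical result is a converse.

**Theorem 2.** (Regularity) *For every attractive $P$, every $B\ge1$ and every $\varepsilon\in(0,1)$,*
$$\Pi\big(2^{O(1/\varepsilon^5)}B\big)\le R^*(B)+\varepsilon .$$

*Proof.* (Sketch) It suffices to compete with the Bayes classifier given $b$ random labels. We generate many copies of the labeling that use independent randomness for the first $b$ labels and shared randomness afterwards. A set of $j$ copies splits the later points into $2^j$ cells, and we splice a fresh copy into each cell.

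By submodularity, the spliced labelings have total relative entropy only $O(jb)$, although they involve $2^j$ copies. The Bayes predictor must therefore learn each fresh copy from the labels in its own cell. If the decision at a point resembles no labeled point, then its cell is too sparse for this, unless there was little to learn at that scale.

So at each scale, a typical point either can copy one of a short list of decisions or loses little by moving to a smaller scale. The list sizes form a convergent series. The full proof is in Appendix B. ∎

Theorem 1 follows because LPA on $K$ cliques exceeds their impurity by at most $\sqrt{K/n}$ (Lemma 1). The constant in Theorem 2 is large. When the best error is small, a shorter argument gives only a logarithmic loss. Let $\mathsf h$ denote binary entropy in nats.

**Proposition 1.** *For attractive $P$, $B\ge1$ and integers $K\ge2$,*
$$\Pi(K)\le O(\ln^2K)\,\big(\mathsf h(R^*(B))+B/K\big).$$

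### 3.2 Comparison with Non-Attractive Models

Let $\Gamma$ be a set of strictly positive functions on Boolean cubes, called *factors*. A *$\Gamma$-model* is obtained by normalizing a product of the following, and then summing out any hidden variables:

- smoothness factors $e^{-w(y_u-y_v)^2}$ with $w\ge0$;
- vote factors $e^{-\alpha(y_v-\lambda)^2}$ with $\alpha\ge0$ and $\lambda\in\{0,1\}$;
- factors from $\Gamma$, applied to any tuples of variables.

We call LPA *universal for $\Gamma$* if the conclusion of Theorem 1 holds for all $\Gamma$-models, with some $C(\varepsilon)$ in place of $2^{c/\varepsilon^5}$.

**Theorem 3.** *LPA is universal for $\Gamma$ if and only if every factor in $\Gamma$ is attractive. If some factor is not, then for every power of two $N$ there is a $\Gamma$-model on $N$ points such that:*

1. *some fixed set of $O(\log N)$ labels suffices for error at most $0.01$;*
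2. *LPA has error at least $0.2$ for every graph, all fixed weak votes and weights, and every labeled set of size at most $N/2$.*

No intermediate behavior occurs: the worst-case price of using LPA is either constant or at least exponential. The proof is in Appendix C.

## 4 Label Propagation with Multiple Sources of Information

### 4.1 Rules of unknown precision

Suppose a rule votes for one class on a set $A$, and its precision $p\in(0,1)$ has a prior distribution. If $s$ of its votes agree with $y$, it contributes the factor $\mathbb E_p[p^s(1-p)^{|A|-s}]$. By Cauchy–Schwarz this is log-convex in $s$, and hence in $\sum_{v\in A}y_v$. A convex function of a sum of coordinates is supermodular, so the factor is attractive.

Theorem 1 therefore covers any number of overlapping rules of this kind, together with any submodular notion of smoothness. One fixed graph absorbs all of them, although their precisions are unknown.

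A labeler that votes for both classes is covered if its two precisions have independent priors. Tying them changes the answer. With one vote for each class and a single nondegenerate accuracy $p$, the factor is not attractive, because $(\mathbb E\,p(1-p))^2<\mathbb E\,p^2\cdot\mathbb E(1-p)^2$. The negative part of Theorem 3 then applies.

### 4.2 Independent weak labelers

Suppose instead that labeler $i$ votes on each point with probability $c_i$, and that each vote is correct with probability $(1+\theta_i)/2\geq 1/2$. Assume all votes are independent given $y$. Define the *effective number of labels* as $n=N\sum_ic_i\theta_i^2$.

**Corollary 1.** *Theorem 1 also holds with $L=\emptyset$ and this value of $n$, using the weights $\alpha_i=\eta\theta_i$ with $\eta\to0$.*

This follows from Theorem 2 and Lemma 1.

### 4.3 Learning the graph

The graph can be found from past or simulated tasks, without knowing the factors of $P$.

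**Proposition 2.** *Let $\varepsilon\le1/3$. From $O(\varepsilon^{-4}\log(N/\delta))$ independent draws from $P$, one can compute a partition with at most $\lceil K\ln(1/\varepsilon)\rceil$ blocks whose impurity is at most $\Pi(K)+4\varepsilon$ with probability $1-\delta$. The running time is $N^{O(1/\varepsilon^2)}\log(2/\delta)$.*

## 5 Discussion

For attractive label models, nonlinear inference and active querying save at most a constant factor of supervision over LPA on a well-chosen graph, at any fixed tolerance. Outside this class they can save exponentially much.

The results have three limitations. The guarantee is on average under $P$ and for binary labels. The dependence on $\varepsilon$ is exponential, and we do not know whether a polynomial suffices. Finally, Proposition 2 needs samples from $P$; we do not construct the graph efficiently from the energy alone.

## A Solution of LPA on Cliques

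**Lemma 1.** *Consider the graph whose components are unit-weight cliques $V_1,\dots,V_K$. With a uniformly random labeled set of size $n$, the error of LPA exceeds the impurity of the partition by at most $\sqrt{K/n}$. The same holds in the setting of Section 4.2.*

*Proof.* Fix $y$ and let $s_i=\sum_{v\in V_i}(2y_v-1)$. On the unlabeled points of a clique, the solution of (1) is the mean of the labels in that clique. LPA therefore predicts $1[\hat s_i>0]$ there, where
$$\hat s_i=\frac Nn\sum_{v\in V_i\cap L}(2y_v-1).$$
With weak labelers and $\eta\to0$, the solution is the weighted mean of the votes in the clique. LPA then predicts $1[\hat s_i>0]$ with $\hat s_i=\frac Nn\sum\theta_r(2\lambda_r(v)-1)$, summed over all votes cast in $V_i$.

In both cases $\mathbb E\hat s_i=s_i$ and $\operatorname{Var}\hat s_i\le N|V_i|/n$. Predicting the minority label costs $|s_i|$ extra mistakes, and when this happens $|s_i|\le|\hat s_i-s_i|$. The excess error is thus at most $\frac1N\sum_i\sqrt{N|V_i|/n}\le\sqrt{K/n}$. ∎

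We will build partitions from lists of decisions. Let $\mathcal C$ be a family of functions $\psi:\{0,1\}^V\to\{0,1\}$. Assign each $v$ to the $\psi$ that best predicts $y_v$. For every $y$, the resulting predictions are constant on blocks, so

$$\Pi(|\mathcal C|)\le\frac1N\sum_v\min_{\psi\in\mathcal C}\Pr_y(\psi(y)\ne y_v). \tag{2}$$

## B Theoretical Results

We use three standard facts about an attractive distribution, whose support is necessarily a lattice.

- **(F1)** Its marginals are attractive, by the four functions theorem (Ahlswede & Daykin, 1978). Conditioning on coordinates and repeating coordinates also preserve attractiveness.
- **(F2)** The conditional probability that one coordinate equals 1, given some others, is nondecreasing in their values on the support. This is Definition 1 applied to a marginal.
- **(F3)** Two functions that are nondecreasing on the support have nonnegative covariance (Fortuin et al., 1971).

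Let $\omega=(\omega_1,\omega_2,\dots)$ and $v$ be independent uniform points of $V$, independent of $y$. For fixed $\omega$, let $Q_t$ be the law of $(y_{\omega_1},\dots,y_{\omega_t})$. It is attractive by (F1). For $x$ in its support, write
$$m_v(x)=\Pr(y_v=1\mid y_{\omega_1}=x_1,\dots,y_{\omega_t}=x_t).$$
Define
$$R_{v,t}=\tfrac12-\mathbb E_{x\sim Q_t}\big|m_v(x)-\tfrac12\big|,\qquad R(t)=\mathbb E_{\omega,v}R_{v,t},\qquad e(t)=\mathbb E_{\omega,v}\,\mathbb E_{x\sim Q_t}\big(m_v(x)-\tfrac12\big)^2 .$$
Here $R_{v,t}$ is the Bayes error at $v$ given $t$ labels, and it is nonincreasing in $t$. The posterior mean is a martingale in $t$. So $e$ is nondecreasing with values in $[0,1/4]$, and $e(t)-e(b)$ is the mean squared change of the posterior mean between times $b$ and $t$. Entropies below are in nats.

First, we reduce arbitrary procedures to random labels.

**Lemma 2.** *For every integer $T\ge1$, $R(T)\le R^*(B)+\sqrt{B/T}$.*

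*Proof.* Let $\Theta$ be as in Definition 2, and take $\omega$ independent of $(y,\Theta)$. By the chain rule, some $t<T$ satisfies
$$I(y_{\omega_{t+1}};\Theta\mid y_{\omega_1},\dots,y_{\omega_t},\omega)\le B/T.$$
By Pinsker's inequality, revealing $\Theta$ in addition to $t$ labels changes the posterior mean at a random point by at most $\sqrt{B/T}$ in expectation. It therefore lowers the Bayes error by at most this amount. Finally, $R(T)\le R(t)$. ∎

Next, we show that exponentially many labelings can be spliced together at linear cost. Take $S^1,\dots,S^j\in\{0,1\}^n$, which we call *rulers*. They give each position $s$ a pattern $\pi(s)=(S^1_s,\dots,S^j_s)$, and the positions with a common pattern form a *cell*. Given a *filler* $Y^\pi\in\{0,1\}^n$ for each $\pi\in\{0,1\}^j$, define

$$Z_s=|\pi(s)|+Y^{\pi(s)}_s,\qquad z^k_s=1[Z_s>k]\quad(k=0,\dots,j), \tag{3}$$

where $|\pi|$ is the number of ones in $\pi$. Thus $z^k$ equals 1 on cells with $|\pi|>k$ and 0 on cells with $|\pi|<k$. On each cell with $|\pi|=k$ it copies that cell's own filler.

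**Lemma 3.** (Splicing) *Let $F:\{0,1\}^n\to[0,\infty]$ be submodular and not identically infinite. For fixed rulers and i.i.d. fillers distributed as $Y$,*
$$\mathbb E\sum_{k=0}^jF(z^k)\le\mathbb E F(Y)+\sum_{i=1}^jF(S^i).$$

*Proof.* The functions $F_\Lambda(z)=\min_{z'}\{F(z')+\Lambda\|z-z'\|_1\}$ are finite and submodular, and they increase to $F$ as $\Lambda\to\infty$. So we may assume $F$ is finite. Both sides have $j+1$ terms, so we may also subtract a constant to get $F(0)=0$.

For a nonnegative integer vector $X$, let $\hat F(X)=\sum_{k\ge0}F(1[X>k])$. This is the Lovász extension. It is convex and positively homogeneous, hence subadditive (Lovász, 1983). Directly from the formula,
$$\hat F(X+\mathbf 1)=\hat F(X)+F(\mathbf 1),\qquad \hat F(X\vee X')+\hat F(X\wedge X')\le\hat F(X)+\hat F(X').$$

We bound $\mathbb E\hat F(Z)$ by induction on $j$. The case $j=0$ is an equality. For $j\geq1$, let $S=S^j$. Let $Z^{(0)}$ and $Z^{(1)}$ be built from the first $j-1$ rulers, using the fillers $Y^{(\pi,0)}$ and $Y^{(\pi,1)}$ respectively.

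Then $Z$ equals $Z^{(1)}+1$ where $S=1$, and $Z^{(0)}$ elsewhere. Let $Z'$ be defined in the same way with $Z^{(0)}$ and $Z^{(1)}$ exchanged. It has the same law as $Z$.

Since $Z^{(0)}$ and $Z^{(1)}$ differ by at most 1 in each coordinate,
$$(Z^{(1)}+2S)\vee(Z^{(0)}+\mathbf 1)=Z+\mathbf 1,\qquad(Z^{(1)}+2S)\wedge(Z^{(0)}+\mathbf 1)=Z'.$$
Applying the three properties of $\hat F$ and cancelling $F(\mathbf 1)$ gives
$$\hat F(Z)+\hat F(Z')\le\hat F(Z^{(0)})+\hat F(Z^{(1)})+2F(S).$$
Take expectations and use the induction hypothesis. ∎

We now treat a single scale.

**Lemma 4.** (One scale) *Let $0\le a<b$, $D\ge2$ and $j\ge1$ be integers. Let $\kappa\in(0,1/2)$ and $\gamma=e(Db)-e(b)$. There are a set $\mathcal I\subseteq V$ and a family $\mathcal C$ of at most $Db$ Boolean functions of $(y_{\omega_1},\dots,y_{\omega_b})$, both determined by $\omega$ and independent auxiliary randomness, such that*

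$$\mathbb E\Big[1[v\notin\mathcal I]\Big(\min_{\psi\in\mathcal C}\Pr_y(\psi\ne y_v)-R_{v,b}\Big)\Big]\le3\kappa+2\sqrt\gamma, \tag{4}$$

$$\mathbb E\big[1[v\in\mathcal I]\,(R_{v,a}-R_{v,b})\big]\le\kappa+\frac1\kappa\Big(\frac{j+1}{\sqrt D}+\sqrt\gamma\Big)+e^{-\kappa j}\frac{Db}{\max(a,1)}. \tag{5}$$

*Proof.* **Step 1: copies with shared randomness.** Let $U_{b+1},\dots,U_{Db}$ be independent and uniform on $[0,1)$. A *seed* is a point $x$ in the support of $Q_b$. Extend it to $Y(x)\in\{0,1\}^{Db}$ by
$$Y_s(x)=x_s\quad(s\le b),\qquad Y_s(x)=1\big[U_s<m_{\omega_s}(Y_{<s}(x))\big]\quad(s>b).$$
If $x\sim Q_b$ independently of $U$, then $Y(x)\sim Q_{Db}$. For fixed $U$, each $Y_s$ is nondecreasing in $x$, by (F2) and induction.

Given $\omega$, draw seeds $x^1,\dots,x^j$ and $(x^\pi)_{\pi\in\{0,1\}^j}$ independently from $Q_b$. Form $z^0,\dots,z^j$ as in (3), with rulers $Y(x^i)$ and fillers $Y(x^\pi)$, all using the same $U$. Conditionally on $\omega$, $U$ and the ruler seeds, the fillers are i.i.d. So Lemma 3 with $F=-\ln Q_{Db}$ gives, for each $\omega$,

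$$\mathbb E\sum_kF(z^k)\le(j+1)H(Q_{Db}). \tag{6}$$

Lemma 3 also shows that every $z^k$ lies in the support of $Q_{Db}$, for every choice of seeds.

**Step 2: the spliced labelings are predictable.** Fix $s>b$ and condition on $\omega$, all seeds and $U_{<s}$. For a seed $x$, write $p(x)=m_{\omega_s}(Y_{<s}(x))$. Sort $p(x^1),\dots,p(x^j)$ as
$$1=p_{(0)}\ge p_{(1)}\ge\dots\ge p_{(j)}\ge p_{(j+1)}=0.$$
Let $\pi_k$ indicate the $k$ rulers with the largest values, with ties broken by index. Let $I_k=[p_{(k+1)},p_{(k)})$. When $U_s\in I_k$ we have $\pi(s)=\pi_k$. Hence
$$z^k_s=1[U_s<q_k(x^{\pi_k})],\qquad\text{where } q_k(x)=\operatorname{median}\big(p_{(k+1)},\,p(x),\,p_{(k)}\big).$$

For any one seed $x$, the numbers $q_0(x),\dots,q_j(x)$ are $p(x),p(x^1),\dots,p(x^j)$ in sorted order. Also, $\pi_k$ does not depend on the filler seeds, so $x^{\pi_k}$ has law $Q_b$ given $\omega$, $U$ and the ruler seeds. Averaging over seeds and $U$ therefore gives

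$$\mathbb E\sum_k\mathsf h\big(q_k(x^{\pi_k})\big)=(j+1)\big(H(Q_s)-H(Q_{s-1})\big). \tag{7}$$

Expand $F(z^k)$ by the chain rule and drop the nonnegative terms with $s\le b$. Each remaining term has conditional mean
$$\mathsf h\big(q_k(x^{\pi_k})\big)+\mathrm{KL}\big(q_k(x^{\pi_k})\,\big\|\,m_{\omega_s}(z^k_{<s})\big),$$
where KL is the divergence between Bernoulli laws. Subtracting the sum of (7) over $s$ from (6),
$$\sum_{s=b+1}^{Db}\mathbb E\sum_k\mathrm{KL}\big(q_k(x^{\pi_k})\,\big\|\,m_{\omega_s}(z^k_{<s})\big)\le(j+1)H(Q_b)\le(j+1)\,b\ln2 .$$

Average over $\omega$, and fix the index $s=t+1$ with the smallest term. The point $\omega_{t+1}$ is uniform and independent of the past, so we rename it $v$. From now on $p$, $\pi_k$, $I_k$ and $q_k$ refer to this index. In particular, $p(x)=m_v(Y_{\le t}(x))$.

By Pinsker's inequality and Cauchy–Schwarz, using $\frac{\ln 2}{2(D-1)}\le\frac1D$,

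$$\mathbb E\sum_k\big|q_k(x^{\pi_k})-m_v(z^k_{\le t})\big|\le\frac{j+1}{\sqrt D}. \tag{8}$$

Since $b\le t\le Db$, we also have, for $x\sim Q_b$,

$$\mathbb E\,|p(x)-m_v(x)|\le\sqrt\gamma. \tag{9}$$

**Step 3: the list of decisions.** Let $\mathcal C=\{Y_s(\cdot):s\le t\}$ and $J=[\frac12-\kappa,\frac12+\kappa]$. Let $\mathcal I$ be the set of points $v$ such that
$$\Pr_{x\sim Q_b}\big(Y_s(x)\ne1[\ell<p(x)]\big)>\kappa\qquad\text{for all }s\le t\text{ and all }\ell\in J .$$
Both $\mathcal C$ and $\mathcal I$ depend only on $\omega$ and $U$.

If $v\notin\mathcal I$, take $s$ and $\ell$ that violate this condition. The excess error of $Y_s$ over $R_{v,b}$ is
$$\mathbb E_x\Big[\,|2m_v(x)-1|\cdot1\big[Y_s(x)\ne1[m_v(x)>\tfrac12]\big]\Big].$$
The event $Y_s(x)\ne1[\ell<p(x)]$ contributes at most $\kappa$. On the event $1[\ell<p(x)]\ne1[m_v(x)>\frac12]$, we have $|m_v(x)-\frac12|\le\kappa+|p(x)-m_v(x)|$. Together with (9), this proves (4).

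**Step 4: points of $\mathcal I$ learn little.** Fix $\omega$, $U$, $v$ and all seeds. For functions of a fresh seed $x\sim Q_b$, write
$$\operatorname{Cov}_a(f,g)=\mathbb E_x\operatorname{Cov}(f,g\mid x_{\le a}).$$
With $|\cdot|$ denoting length, define
$$\phi_k(r)=\tfrac1\kappa\,|J\cap I_k\cap[0,r)|,\qquad\tau(r)=\sum_k\phi_k(r)-1=\tfrac1\kappa\,|J\cap[0,r)|-1.$$
These functions are $1/\kappa$-Lipschitz. Moreover, $|\tau|\le1$ and $(r-\frac12)\tau(r)\ge|r-\frac12|-\kappa$. Expanding the covariance of $m_v-\frac12$ and $\tau(m_v)$ therefore gives

$$R_{v,a}-R_{v,b}\le\kappa+\operatorname{Cov}_a\big(m_v,\tau(m_v)\big). \tag{10}$$

Let $g_k(x)$ be the value of $m_v(z^k_{\le t})$ when the seed $x^{\pi_k}$ is replaced by $x$. Put $g=\sum_k\phi_k(g_k)-1$. Since $\phi_k(p(x))=\phi_k(q_k(x))$, equations (8) and (9) give

$$\mathbb E\,\big|\operatorname{Cov}_a\big(m_v,\tau(m_v)-g\big)\big|\le\mathbb E\,|\tau(m_v)-g|\le\frac1\kappa\Big(\frac{j+1}{\sqrt D}+\sqrt\gamma\Big). \tag{11}$$

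It remains to bound $\operatorname{Cov}_a(m_v,g)$. The function $\phi_k(g_k)$ takes values in $[0,\mu_k]$, where $\mu_k=|J\cap I_k|/\kappa$. It depends on $x$ only through the nondecreasing bits $Y_s(x)$ with $s\in A_k=\{s\le t:\pi(s)=\pi_k\}$. Hence
$$\mu_k\sum_{s\in A_k}Y_s-\phi_k(g_k)$$
is nondecreasing in $x$: when $x$ increases, either none of these bits changes or their sum rises by at least 1.

Let $c_s=\operatorname{Cov}_a(m_v,Y_s)$. By (F3), $c_s\ge0$ and
$$\operatorname{Cov}_a(m_v,g)\le\sum_k\mu_k\sum_{s\in A_k}c_s=\frac1\kappa\int_J\sum_{s\le t}c_s\prod_{i=1}^j1\big[Y_s(x^i)=1[\ell<p(x^i)]\big]\,d\ell .$$
The numbers $c_s$ do not depend on the seeds. For $v\in\mathcal I$, each product has mean at most $(1-\kappa)^j$ over the ruler seeds. Therefore

$$\mathbb E\big[1[v\in\mathcal I]\operatorname{Cov}_a(m_v,g)\big]\le2e^{-\kappa j}\sum_{s\le t}\mathbb E\,c_s . \tag{12}$$

Finally, we bound $\mathbb E\,c_s$. Let $\bar y=\frac1N\sum_uy_u$. Let $\mathcal F_r$ be generated by $\omega$ and the first $r$ labels, and put $\bar m=\mathbb E[\bar y\mid\mathcal F_b]$. Averaging over $U$ and $v$ gives
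$$\mathbb E\,c_s=\mathbb E\operatorname{Cov}(\bar m,y_{\omega_s}\mid\mathcal F_a).$$

- For $s\le a$, this is zero.
- For $a<s\le b$, the label $y_{\omega_s}$ is $\mathcal F_b$-measurable, so we may replace $\bar m$ by $\bar y$. Averaging over $\omega_s$ then gives $\mathbb E\operatorname{Var}(\bar y\mid\mathcal F_a)$.
- For $s>b$, averaging over $\omega_s$ gives $\mathbb E\operatorname{Var}(\bar m\mid\mathcal F_a)\le\mathbb E\operatorname{Var}(\bar y\mid\mathcal F_a)$.

Estimating $\bar y$ by the mean of the first $a$ labels, or by $1/2$ if $a=0$, shows that $\mathbb E\operatorname{Var}(\bar y\mid\mathcal F_a)\le1/(4\max(a,1))$. Combining this with (10), (11) and (12) proves (5). ∎

It remains to add up the scales.

**Proof of Theorem 2.** Let $T\ge1$ be an integer and $M\ge64$ a power of two. Put
$$\beta=\lceil\log_2T\rceil+2M,\qquad M_i=2^iM,\qquad d_i=4\log_2M_i .$$
Let $i^*$ be the last index with $\beta\ge2M_i$.

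For $0\le i\le i^*$, the interval $[\beta-2M_i,\beta-M_i]$ contains $\lfloor M_i/d_i\rfloor$ non-overlapping subintervals of length $d_i$ with integer endpoints. Since $e$ is nondecreasing and at most $1/4$, one of them, say $[\beta_i,\beta_i+d_i]$, satisfies
$$e(2^{\beta_i+d_i})-e(2^{\beta_i})\le d_i/M_i .$$
Set $b_i=2^{\beta_i}$ and $b_{i^*+1}=0$. The $b_i$ are strictly decreasing, and $b_0\ge T$.

For each $i\le i^*$, apply Lemma 4 with
$$a=b_{i+1},\qquad b=b_i,\qquad D=2^{d_i}=M_i^4,\qquad\kappa=M_i^{-1/5},\qquad j=\lceil3M_i/\kappa\rceil,$$
and call the results $\mathcal I_i$ and $\mathcal C_i$. We have $Db\le2^{\beta-M_i}$ and $\max(a,1)\ge2^{\beta-4M_i}$. The terms in (5) therefore satisfy
$$\frac{j+1}{\kappa\sqrt D}=O(M_i^{-3/5}),\qquad\frac{\sqrt\gamma}\kappa=O\big(M_i^{-3/10}\sqrt{\log M_i}\big),\qquad e^{-\kappa j}\frac{Db}{\max(a,1)}\le(2/e)^{3M_i}.$$
So the right sides of (4) and (5) are both $O(M_i^{-1/5})$.

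Let $\mathcal C$ consist of all the $\mathcal C_i$ and the two constant functions. Then
$$|\mathcal C|\le2+\sum_i2^{\beta-M_i}\le2^{M+3}T.$$
For each $v$, use the best function in $\mathcal C_i$, where $i$ is the first index with $v\notin\mathcal I_i$. If there is no such index, use the best constant, which has error $R_{v,0}$. Telescoping gives
$$\min_{\psi\in\mathcal C}\Pr_y(\psi\ne y_v)\le R_{v,b_0}+\sum_i1[v\in\mathcal I_i]\,(R_{v,b_{i+1}}-R_{v,b_i})+\sum_i1[v\notin\mathcal I_i]\Big(\min_{\psi\in\mathcal C_i}\Pr_y(\psi\ne y_v)-R_{v,b_i}\Big),$$
because every summand is nonnegative.

Take expectations, and then fix a realization of $\mathcal C$ that is at least as good as the average. By (2),
$$\Pi(2^{M+3}T)\le R(T)+O(M^{-1/5}).$$
Choose $T=\lceil4B/\varepsilon^2\rceil$ and a sufficiently large $M=O(\varepsilon^{-5})$. Lemma 2 completes the proof. ∎

**Proof of Theorem 1 and Corollary 1.** Apply Theorem 2 with $\varepsilon/2$ to obtain $K$ blocks, and make each block a clique. By Lemma 1, any $n\ge4K/\varepsilon^2$ suffices. ∎

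## C Necessity of Attractiveness

**Proof of Theorem 3.** If all factors in $\Gamma$ are attractive, then so are their products and, by (F1), all $\Gamma$-models. Theorem 1 applies.

Now suppose some factor is not attractive. It is strictly positive, so Definition 1 already fails on some two-dimensional face of its cube. Fix its other arguments using hidden variables whose vote weights tend to infinity. In the limit, and up to one-variable factors, this gives $e^{-\zeta y_uy_v}$ with $\zeta>0$.

Vote factors supply all positive one-variable factors, and smoothness factors supply $e^{wy_uy_v}$ for all $w\ge0$. Combining these with repeated copies of $e^{-\zeta y_uy_v}$ gives every real coefficient. Hence every marginal of a distribution with a quadratic energy is a limit of $\Gamma$-models.

This includes the uniform distribution on any binary linear code. For each parity check $A$, add the energy
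$$\Lambda\Big(\sum_{v\in A}y_v-2\sum_{i=0}^{\log_2N}2^i\xi_{A,i}\Big)^2$$
with hidden bits $\xi_{A,i}$, and let $\Lambda\to\infty$. Each codeword has exactly one completion of zero energy, and other words have none.

We use the following theorem of Diakonikolas et al. (2010). There is an absolute constant $k$ such that every halfspace has the same probability, up to $0.02$, under any $k$-wise independent distribution of unbiased bits as under the uniform distribution.

Identify $V$ with the field $\mathbb F_N$. Let $y_v=\operatorname{Tr}q(v)\in\mathbb F_2$, where $q$ is a uniformly random polynomial of degree at most $k$. These bits are unbiased and $(k+1)$-wise independent. They are also uniform on a linear code of dimension at most $(k+1)\log_2N$, so that many fixed labels determine $y$.

Fix the graph, the votes, the weights and $L$, and let $v\notin L$. Then $f_v$ is an affine function of $y_L$, so $\{f_v>1/2\}$ is a halfspace. Let $\sigma$ be its probability under the uniform distribution. Given either value of $y_v$, the bits $y_L$ are $k$-wise independent. Therefore
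$$\Pr(\hat y_v\ne y_v)\ge\tfrac12(\sigma-0.02)+\tfrac12(1-\sigma-0.02)=0.48 .$$
If $|L|\le N/2$, the error of LPA is at least $0.24$. Any $\Gamma$-model within total variation distance $0.01$ of this distribution has both claimed properties. Letting $N\to\infty$ rules out universality. ∎

## D Remaining Proofs

**Proof of Proposition 1.** Fix $\omega_1,\dots,\omega_K$, and let $F=-\ln Q_K$ and $H=H(Q_K)$. Draw $j\ge1$ rulers independently from $Q_K$. Take the fillers to be uniform on $\{0,\mathbf 1\}$.

Then $z^0=\mathbf 1$ with probability at least $1/2$, and likewise $z^j=0$. In Lemma 3 applied to $F_\Lambda\geq0$, the terms $k=0$ and $k=j$ thus sum to at least $\mathbb EF_\Lambda(Y)$. Cancelling them and letting $\Lambda\to\infty$,
$$\mathbb E\sum_{0<k<j}F(z^k)\le jH .$$
Given the rulers, $\mathbb EF(z^k)$ is at least the entropy of $z^k$. That entropy is $\ln2$ times the number of nonempty cells with $|\pi|=k$. So the expected number of nonempty cells is at most $2+jH/\ln2$.

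Let $\rho_s=\min_{s'\ne s}\Pr_y(y_{\omega_s}\ne y_{\omega_{s'}})$. For $\rho\in(0,1]$, take $j=\lceil\ln(2K)/\rho\rceil$. Each $s$ with $\rho_s\ge\rho$ is alone in its cell with probability at least $1-Ke^{-\rho j}\ge1/2$. Hence
$$\#\{s:\rho_s\ge\rho\}\le4+O(H\ln K/\rho).$$
Integrating over $\rho\in[1/K,1]$ gives $\sum_s\rho_s\le5+O(H\ln^2K)$.

Apply (2) to $\{y_{\omega_1},\dots,y_{\omega_{K-1}}\}$. By exchangeability,
$$\Pi(K)\le\mathbb E\rho_K=\frac1K\,\mathbb E\sum_s\rho_s.$$
Finally, for any $\Theta$ in Definition 2, $H\le B\ln2+\sum_sH(y_{\omega_s}\mid\Theta)$. Fano's inequality and concavity of $\mathsf h$ give $\mathbb EH\le B+K\,\mathsf h(R^*(B))$, which completes the proof. ∎

**Proof of Proposition 2.** Let $r=\lceil\varepsilon^{-2}\rceil$. For each tuple $A\in V^r$, let $\psi_A(y)$ be the majority label on $A$.

Take a partition that attains $\Pi(K)$ and draw a random tuple from each block. As in Lemma 1, its majority has excess error at most $r^{-1/2}\le\varepsilon$ on that block. So some $K$ tuples make the right side of (2) at most $\Pi(K)+\varepsilon$.

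By Hoeffding's inequality, the samples estimate all $N^{r+1}$ probabilities $\Pr(\psi_A\ne y_v)$ to within $\varepsilon$, with probability $1-\delta$. The empirical accuracy
$$\frac1N\sum_v\max_{A\in\mathcal A}\widehat{\Pr}(\psi_A=y_v)$$
is a monotone submodular function of the family $\mathcal A$, with values in $[0,1]$. After $\lceil K\ln(1/\varepsilon)\rceil$ greedy steps, it is within $\varepsilon$ of its maximum over families of size $K$ (Nemhauser et al., 1978).

Assign each point to its empirically best selected tuple. The choice of tuples loses $\varepsilon$, the greedy step loses $\varepsilon$, and estimation loses $2\varepsilon$. The impurity is therefore at most $\Pi(K)+4\varepsilon$. ∎
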